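# Finding a Few Global Leaders without Network Data: Four Periods Suffice and Three Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how long a panel is needed to find the leaders of a network that is not observed. We use the linear model with individual-specific endogenous effects of Peng (2019), with continuous outcomes measured without error. There is a fixed, unknown number of leaders, each followed by a positive share of the population. Links are i.i.d. across followers and independent of the shocks.

We show that four periods of outcomes recover the set of leaders with probability tending to one in either of two cases. In the first, each leader has one rate of influence and the audiences satisfy a rank condition. In the second, rates are link-specific, independent across leaders, and have time-invariant distributions. No links, covariates or instruments are used. The shocks need exponential moments and bounded conditional densities. Their distribution and their dependence across individuals and periods are otherwise unrestricted. Three periods do not suffice, even with one leader and standard normal shocks.

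We find two further thresholds. With one rate per leader, stable interactions, i.i.d. follower shocks of known distribution, and $n^\alpha$ exclusive followers per leader, $T$ periods suffice exactly when $(T-1)(\alpha-\frac12)>1$. With correlated link-specific rates that are constant over time and of full rank, and i.i.d. mean-zero shocks, $s$ leaders require exactly $s+3$ periods.

**key words:** key players, unobserved networks, endogenous effects, short panels, exact recovery, lower bounds

## 1 Introduction

Policies that work through social influence need to know who is influential. In a spatial autoregression (SAR) with a common peer effect, the answer is a centrality measure (Ballester, Calvó-Armengol and Zenou, 2006). Peng (2019) argues that position and influence should be kept apart. In his model every individual affects her neighbors at her own rate, and only a few rates are nonzero. He estimates the set of leaders from one cross-section, using the adjacency matrix and instruments built from it.

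The adjacency matrix is usually the most expensive part of such a data set. Econometric methods that do without it rely on a number of periods $T$ that tends to infinity. There is a natural reason to expect this. Naming one person among $n$ takes $\log n$ bits, and each period adds only one noisy observation on any given pair of people.

We show that four periods are enough, however large the population and whatever the fixed number of leaders (Theorem 1). The result applies to *global* leaders, who reach a positive share of the population. It assumes continuous outcomes without measurement error, and links that are i.i.d. across followers and independent of the shocks. It also needs one of two restrictions. Either each leader has a common rate and the audiences satisfy a rank condition, or link-specific rates are independent across leaders with time-invariant distributions.

The idea is that a global leader's outcome is a parameter of the cross-sectional distribution. If leader $j$ has rate $\eta_j$ and outcome $d_{jt}$, her audience is shifted by $\eta_jd_{jt}$. Suppose this shift can be estimated with error $n^{-1/2}$ in every period. Since $\eta_j$ is unknown, $T$ periods give $T-1$ ratios of her outcomes. An ordinary individual matches all of them by chance with probability about $n^{-(T-1)/2}$. The expected number of chance matches vanishes exactly when $T\ge4$.

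The main obstacle is that the shift cannot be read off the data when the distribution of the shocks is unknown. The shocks could themselves have two humps. We therefore do not try to identify the shift. We construct a short list of numbers, one of which is within $O_p(n^{-1/2})$ of a fixed multiple of $|d_{jt}|$. The list comes from the complex zeros of the empirical moment generating function. Adding independent shocks creates new zeros but cannot move the existing ones. The wrong entries on the list are harmless, because they are too few to match anyone. As a result the shocks may contain omitted covariates, individual effects, common factors and spatial correlation of unknown form. They need only exponential moments and bounded conditional densities.

We also determine how far the result extends.

- Three periods are not enough for any estimator, even with one leader and standard normal shocks (Theorem 4).
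- When both restrictions on links hold and rates are positive, each leader's rate and audience share can be estimated at rate $\sqrt n$ in closed form (Theorem 2).
- With common rates, stable interactions and i.i.d. follower shocks of known law, leaders with $n^\alpha$ exclusive followers can be found exactly when $(T-1)(\alpha-\frac12)>1$. The network may then be nonrandom, and up to $(\log n)^{1/3}$ distinct patterns of links to leaders are allowed (Theorems 3 and 4).
- If both restrictions on links are dropped, $s+3$ periods are necessary for $s$ leaders. They are sufficient under time-invariant weights of full rank and i.i.d. mean-zero shocks (Theorem 4 and Proposition 2).
- With bounded $T$ and normal follower shocks, no method can in general recover more than order $(\log n)^T$ leaders (Proposition 3).

The last point marks the difference from Peng's setting, which allows polynomially many leaders but observes the network. Neither set of results contains the other.

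### 1.1 Literature Review

**Unobserved networks.** Manresa (2016) and de Paula, Rasul and Souza (2019) recover all links from panel data, with consistency as $T\to\infty$. Banerjee et al. (2019) and Breza et al. (2020) replace the network census by cheaper survey questions. We use outcomes only, and we recover the leaders but not the links.

**Dominant units.** The closest econometric work treats leaders as observed series that act as common factors. See Bai and Ng (2006), Parker and Sul (2016), Brownlees and Mesters (2021), and Kapetanios, Pesaran and Reese (2021). The idea of comparing each individual with an estimated factor space is theirs. Their guarantees let both dimensions of the panel grow. We know of no earlier result that recovers leaders in this model with bounded $T$, or that determines the smallest $T$.

A related phenomenon is known for epidemics. Mossel and Sridhar (2024) find vertices of very high degree from a bounded number of cascades, by matching infection times to jumps in the aggregate infection rate. Sridhar and Ghosh (2026) treat SIS epidemics. Our second stage uses the same matching principle. Our data contain no event times, so the first stage and the thresholds are different.

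**Mixtures and deconvolution.** Zeros of characteristic functions are a classical tool for factoring distributions (Linnik and Ostrovskii, 1977). Existing results on mixtures with unknown noise identify the signal through further structure, such as symmetry (Hunter, Wang and Hettmansperger, 2007) or independent noise coordinates (Gassiat, Le Corff and Lehéricy, 2022). Our first stage needs neither, because it only produces a list. The moment fit in Theorem 3 follows Wu and Yang (2020). Proposition 3 uses the small metric entropy of normal mixtures, as in Ghosal and van der Vaart (2001).

Section 2 sets out the models and Section 3 the assumptions. Section 4 contains the estimators and the upper and lower bounds. Section 5 concludes. All proofs are in the Appendix.

## 2 Models

### 2.1 Heterogeneous Endogenous Effects with an Unobserved Network

There are $n$ individuals and $T$ periods, with $T$ fixed and $n\to\infty$. Outcomes satisfy

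$$d_{it}=\sum_{j\ne i}M_{ijt}\,\eta_j\,d_{jt}+u_{it}.\tag{1}$$

Here $M_{ijt}\in\{0,1\}$ indicates that $i$ follows $j$ in period $t$, and $\eta_j$ is $j$'s rate of influence. In each period this is Peng's model, with covariates and error combined into the shock $u_{it}$. The leaders are $S=\{j:\eta_j\neq0\}$, and $s=|S|$. Everyone else is called a follower. The researcher observes only the outcomes $d_i=(d_{i1},\dots,d_{iT})'$.

### 2.2 Link-Specific Effects

We also consider the more general model

$$d_{it}=\sum_{j\in S}w_{ijt}\,d_{jt}+u_{it},\qquad w_{jjt}=0,\tag{2}$$

in which a leader may affect each person differently. Model (1) is the case $w_{ijt}=\eta_jM_{ijt}$.

Let $y_t=(d_{jt})_{j\in S}$ and $w_{it}=(w_{ijt})_{j\in S}$, and let $B_t$ be the matrix of weights among the leaders. Then

$$y_t=(I-B_t)^{-1}u_{St},\qquad d_{it}=w_{it}'y_t+u_{it}\quad(i\notin S).$$

Leaders may influence one another simultaneously. Their positions in $\{1,\dots,n\}$ are arbitrary.

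## 3 Assumptions

**Assumption 1 (Leaders).** The number $s\ge0$ and the matrices $B_t$ are nonrandom and do not depend on $n$. Each $I-B_t$ is invertible.

**Assumption 2 (Shocks).**

(i) For every $R>0$, $\sup_{n,i,t}\mathbb E e^{R|u_{it}|}<\infty$.

(ii) Each $u_{it}$ has a conditional density bounded by a constant $\bar f$, given all other shocks.

Part (i) holds for uniformly sub-Gaussian shocks. Part (ii) holds if $u_{it}$ is any random array plus independent idiosyncratic noise with a bounded density. The shocks need not be centered, identically distributed or weakly dependent, and their joint law may change with $n$.

**Assumption 3 (Exogenous audiences).** The weights are independent of the shocks. In each period the vectors $w_{it}$, $i\notin S$, are i.i.d. with a law $Q_t$ that has bounded support and does not depend on $n$.

The network may stay fixed or be redrawn, since its dependence over time is unrestricted. The assumption excludes shocks that specifically hit a leader's audience.

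**Assumption 4 (Links).** At least one of the following holds.

(a) *Common rates.* The model is (1), the rates $\eta_j$ are fixed, and in each period the covariance matrix of a follower's link vector $(M_{ijt})_{j\in S}$ is nonsingular.

(b) *Independent audiences.* $Q_t=\bigotimes_{j\in S}Q^j$, where each $Q^j$ is nondegenerate and the same in all periods.

Part (a) is the analogue of Peng's rank condition, and it allows audiences to be strongly correlated. Part (b) allows arbitrary bounded link-specific rates. The Erdős–Rényi design in Peng's simulations, repeated with fresh errors, satisfies both.

For a set $H$ of individuals and $z\in\mathbb C$, define

$$\hat m_t(z)=\frac1{|H|}\sum_{i\in H}e^{zd_{it}},\qquad h_t(z)=\frac1{|H\setminus S|}\sum_{i\in H\setminus S}e^{zu_{it}},\qquad g_{t,y}(z)=\int e^{zw'y}\,Q_t(dw).$$

**Proposition 1 (First stage factorization).** *Under Assumptions 1–3, let $H$ be chosen independently of the weights and shocks, with $|H|\ge n/3$. Then for every $R$,*

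$$\sup_{|z|\le R}\big|\hat m_t(z)-h_t(z)\,g_{t,y_t}(z)\big|=O_p(n^{-1/2}).$$

All dependence on the followers' shocks sits in the factor $h_t$. With one leader followed by a share $p$ of the population, the other factor is $1-p+pe^{\eta_jd_{jt}z}$. Its zeros are constants divided by $d_{jt}$, whatever $h_t$ may be.

## 4 Estimators and Asymptotics

### 4.1 Two-Stage Matching Estimator

Set

$$K_n=\lceil\log\log n\rceil,\qquad \tau_n=n^{-1/(T-1)}e^{-\sqrt{\log n}}.$$

Under Assumption 4(a) we will fit exponential sums to estimated zeros. Write

$$G_\vartheta(z)=1+\sum_{k=1}^N\gamma_ke^{b_kz},\qquad \vartheta=(\gamma,b)\in\Theta_N=\{\gamma_k>0,\ 0<b_1<\dots<b_N\}.$$

A *specification* consists of an integer $N\ge1$, a closed box in $\Theta_N$ with rational corners, positive integers $\nu_1,\dots,\nu_L$, and a vector $c\in\mathbb Q^N$. There are countably many specifications. Fix any enumeration of them.

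**Two-Stage Matching Estimator.** Split the population at random into two halves.

*First Stage.* For each half $H$ and each period $t$, build a list of positive numbers as follows.

1. For each $k=0,\dots,K_n-1$, take the $K_n$ nonzero zeros of smallest modulus of the derivative $\hat m_t^{(k)}$, or all of them if there are fewer. Call the union $\hat Z$.
2. Put $1/|\zeta|$ on the list for every $\zeta\in\hat Z$.
3. Take each of the first $K_n$ specifications that has $L\le K_n$, and each $(\zeta_1,\dots,\zeta_L)\in\hat Z^L$. Choose a minimizer $(\hat\gamma,\hat b)$, over the box, of
$$\sum_{l=1}^L\sum_{r=0}^{\nu_l-1}\big|G_\vartheta^{(r)}(\zeta_l)\big|^2.\tag{3}$$
Put $|c'\hat b|$ on the list if it is nonzero.

*Second Stage.* Select individual $i$ if $0<|d_{it}|\le K_n$ for all $t$, and the lists of the other half contain numbers $\ell_1,\dots,\ell_T$, one from each period, such that

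$$\max_{t\le T}\left|\log\frac{|d_{it}|}{\ell_t}-\log\frac{|d_{i1}|}{\ell_1}\right|\le\tau_n.\tag{4}$$

Let $\hat S$ be the set of selected individuals.

Step 3 is not needed under Assumption 4(b). The estimator does not use $s$.

**Theorem 1.** *Under Assumptions 1–4, if $T\ge4$, then $\mathbb P(\hat S=S)\to1$.*

Because the law of the shocks may vary with $n$, the convergence is uniform over all laws that satisfy Assumption 2 with given constants. Two extensions follow directly.

*Homophily on permanent traits.* Suppose the weights are constant over time. Add to each $u_{it}$ a time-invariant individual effect that is arbitrarily related to the network. The differences $d_{it}-d_{i1}$ then satisfy Assumptions 1–4, so five periods suffice.

*Multiple networks.* The proof under 4(a) uses only two facts: $Q_t$ has finite support, and a fixed nonzero multiple of each unit vector is a rational combination of differences of support points. It therefore covers $w_{ijt}=\sum_l\eta_j^lM_{ijt}^l$ with finitely many layers, provided the link indicators with nonzero coefficients have a nonsingular covariance matrix.

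### 4.2 Rates of Influence and Audience Shares

Suppose both parts of Assumption 4 hold. Then each follower links to leader $j$ with some probability $p_j\in(0,1)$, independently across leaders.

Compute $\hat m_t$ on the whole population. For $j\in\hat S$ let $\Omega_{jt}=\{\zeta d_{jt}:\hat m_t(\zeta)=0\}$. Among the points of $\Omega_{j1}$ that have positive imaginary part and lie within $n^{-1/3}$ of $\Omega_{j2}$, let $\hat\omega_j$ be one of smallest modulus. Define

$$\hat\eta_j=\frac{\pi}{\operatorname{Im}\hat\omega_j},\qquad \hat p_j=\frac1{1+\exp(\hat\eta_j\operatorname{Re}\hat\omega_j)}.$$

**Theorem 2.** *Let Assumptions 1–3, 4(a) and 4(b) hold, with $T\ge4$ and all $\eta_j>0$. Then for each leader, $\hat\eta_j-\eta_j$ and $\hat p_j-p_j$ are $O_p(n^{-1/2})$.*

Thus each leader's direct effect on the average follower, $\eta_jp_j$, is estimated at the parametric rate without observing a single link.

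### 4.3 Smaller Audiences and More Leaders

If the law $F_t$ of the followers' shocks is known, a different first stage handles vanishing audience shares and nonrandom networks. Let $A_k$ be the polynomial with $\int A_k(b+u)F_t(du)=b^k$ for all $b$, and put $\hat\mu_k=|H|^{-1}\sum_{i\in H}A_k(d_{it})$. For each $N\le(\log n)^{1/3}$, minimize

$$\max_{0\le k\le2N}\Big|\hat\mu_k-\sum_{l=1}^N\gamma_l\,b_l^k\Big|\quad\text{over }\gamma_l\in[0,1],\ |b_l|\le K_n.\tag{5}$$

The list consists of the absolute values of all nonzero fitted $b_l$. The second stage is unchanged. Call the resulting estimator $\hat S^{\,\mathrm{mom}}$.

**Theorem 3.** *Consider model (1) under Assumption 2, with nonrandom networks. The networks, the rates and $s$ may depend on $n$. Suppose that for constants $c,\underline\eta>0$, $\rho<1$ and $\alpha\in(\frac12,1]$, in every period:*

*(i) $|\eta_j|\ge\underline\eta$ for all leaders, and $\sum_jM_{ijt}|\eta_j|\le\rho$ for all $i$;*

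*(ii) the followers have at most $(\log n)^{1/3}$ distinct link vectors $(M_{ijt})_{j\in S}$, and each leader has at least $cn^\alpha$ followers who follow no other leader;*

*(iii) the followers' shocks are i.i.d. with a known law $F_t$ that does not depend on $n$.*

*If $(T-1)(\alpha-\frac12)>1$, then $\mathbb P(\hat S^{\,\mathrm{mom}}=S)\to1$.*

The bound on the number of link vectors is automatic for fixed $s$. The estimator does not use $\alpha$.

### 4.4 Lower Bounds

Fix $s\ge1$ and $\alpha\in(0,1]$, and consider the following design. All shocks are i.i.d. $N(0,1)$. The $s$ leaders are placed uniformly at random and follow nobody. A follower's weights are constant over time and equal to

$$w_i=\frac1{4s}\sum_{l<s}\xi_{il}\,e_l+\xi_{is}\,\beta,\tag{6}$$

where $e_l$ is the $l$th unit vector. The $\xi_{il}$ are independent Bernoulli variables, with mean $\frac12$ for $l<s$ and mean $p_n=\frac12n^{\alpha-1}$ for $l=s$. The unknown parameter $\beta$ is drawn uniformly from $[\frac1{4s},\frac1{2s}]^s$.

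**Theorem 4.** *Let $T\ge s$. In design (6), every estimator $\tilde S$ satisfies:*

*(i) $\mathbb P(\tilde S=S)\to0$ if $(T-s)(\alpha-\frac12)<1$;*

*(ii) $\limsup_n\mathbb P(\tilde S=S)<1$ if $(T-s)(\alpha-\frac12)=1$.*

With $s=1$, the design is model (1) with unknown rate $\beta$. For $\alpha=1$ it satisfies all the assumptions of Theorem 1, so **four is the smallest number of periods that suffices**. For $\alpha>\frac12$ it shows that the condition in Theorem 3 is sharp. For $\alpha\le\frac12$ no fixed number of periods suffices.

With $s\ge2$ and $\alpha=1$, the design satisfies Assumptions 1–3 but not Assumption 4, and at least $s+3$ periods are needed. Principal components attain this number. Their fixed-$T$ consistency under spherical errors goes back to Connor and Korajczyk (1986).

**Proposition 2.** *Let Assumptions 1–3 hold, with time-invariant weights and $\mathbb E w_iw_i'$ nonsingular. Let the followers' shocks be i.i.d. over $i$ and $t$ with mean zero. Select $i$ if $|d_i|\le K_n$ and $d_i$ is within $n^{-2/5}$ of the span of the $T-3$ leading eigenvectors of $\sum_{l\in H}d_ld_l'$, where $H$ is the other half. If $T\ge s+3$, the selected set equals $S$ with probability tending to one.*

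Assumption 4 is therefore what makes the required length of the panel independent of $s$. The last result shows that the number of leaders must in any case grow slowly.

**Proposition 3.** *Let $s\le\sqrt n$ and $s/(\log n)^T\to\infty$. Let the leaders be placed uniformly at random, follow nobody, and have i.i.d. uniform shocks on $[-1,1]$. Let the followers have independent $N(0,1)$ shocks and, independently, i.i.d. weight arrays drawn from any known law with $\sum_j|w_{ijt}|\le1$. Then $\mathbb P(\tilde S=S)\to0$ for every estimator.*

## 5 Conclusions

In a linear model with a fixed number of global leaders and exogenous links satisfying Assumption 4, four periods of outcomes identify the leaders and three do not. The network, the covariates and the distribution of the shocks can all remain unknown.

The result depends on continuous outcomes that are recorded precisely. It does not cover binary decisions, non-vanishing measurement error, or influence among followers. The guarantees are asymptotic, and the tuning sequences and Step 3 were chosen for the proofs rather than for finite-sample performance. The largest number of leaders that $T$ periods can reveal lies between the two powers of $\log n$ in Theorem 3 and Proposition 3. We have not determined its exact order.

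## Appendix: Proofs

### A.1 Preliminaries

We condition on the sample split throughout. Besides the theorems of Cauchy, Rouché, Jensen and Montel, we use three standard facts (Levin, 1996).

- **(F1)** An entire function of exponential type with no zeros has the form $e^{a+bz}$.
- **(F2)** If the quotient of two entire functions of exponential type is entire, it has exponential type.
- **(F3)** A function that is holomorphic and of at most exponential growth on a closed vertical strip, and bounded on its edges, is bounded on the strip.

By Assumption 2(ii) and the chain rule, any $k$ shocks have a joint conditional density bounded by $\bar f^k$ given the rest. Under Assumption 1, $y_t$ therefore has a uniformly bounded density given all shocks other than $u_{St}$. It is also tight. Consequently:

- **(D)** If measurable sets $Y_k\subset\mathbb R^s$ increase to a set of full Lebesgue measure, then $\inf_n\mathbb P(y_t\in Y_k)\to1$ as $k\to\infty$.

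In particular, every almost everywhere finite function of $y_t$ is $O_p(1)$. This applies to $1/|d_{jt}|$.

**Lemma 1 (Matching).** *Let Assumption 2(ii) hold, with weights independent of the shocks. Suppose each list is a function of the outcomes in its own half and has at most $N_n$ entries, where $\log N_n=o(\sqrt{\log n})$.*

*(i) The expected number of selected followers tends to zero.*

*(ii) Fix $\kappa>1/(T-1)$. For large $n$, individual $j$ is selected whenever $0<|d_{jt}|\le K_n$ for all $t$ and, for some $c_j>0$, each list of the other half has an entry with $\big|\ell_t/(c_j|d_{jt}|)-1\big|\le n^{-\kappa}$.*

*Proof.* A follower's shocks affect nobody else. Given the weights and all other individuals' shocks, the lists of the other half are therefore fixed, and $d_i$ has a density bounded by $\bar f^T$.

Fix $\ell_1,\dots,\ell_T$ and $d_{i1}$. Condition (4) and the bound $|d_{it}|\le K_n$ confine each other coordinate to a set of length at most $2K_n(1-e^{-2\tau_n})\le4K_n\tau_n$. The expected number of selected followers is thus at most

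$$n\,\bar f^T\,N_n^T\,2K_n\,(4K_n\tau_n)^{T-1}=\exp\{-(T-1+o(1))\sqrt{\log n}\}.$$

Part (ii) follows from (4), since $n^{-\kappa}=o(\tau_n)$. ∎

**Lemma 2 (Separation).** *Let $\mathcal K$ be a compact metric space, $C\subset\mathbb R^s$ compact, and $\Psi:\mathcal K\times C\to[0,\infty)$ continuous. Suppose $\{y:\Psi(f,y)=0\}$ is Lebesgue null for every $f$. Then*

$$\sup_{f\in\mathcal K}\operatorname{Leb}\{y\in C:\Psi(f,y)\le\delta\}\to0\quad\text{as }\delta\to0.$$

*Proof.* Otherwise there are $f_k\to f$ and $\delta_k\to0$ along which the measure stays above some $\varepsilon>0$. By uniform continuity, these sets lie in $\{\Psi(f,\cdot)\le\delta_k'\}$ for some $\delta_k'\to0$. The measures of the latter sets tend to zero, a contradiction. ∎

We will apply Lemma 2 to classes of the form

$$\mathcal K=\Big\{f\text{ entire}:f(0)=1,\ \sup_{|z|\le k}|f(z)|\le C_k\text{ for all }k\in\mathbb N\Big\}.$$

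These are compact under locally uniform convergence, by Montel's theorem. Taking $C_k=2^k\varepsilon^{-1}\sup\mathbb Ee^{k|u_{it}|}$, Markov's inequality gives $\mathbb P(h_t\in\mathcal K)\ge1-\varepsilon$ for all $n$.

### A.2 Proof of Proposition 1

On any disc, removing the leaders from the average changes $\hat m_t$ by $O_p(1/n)$. Condition on all shocks, which fixes $y_t$. The average over the $n_H=|H\setminus S|$ followers then has independent terms and mean $h_tg_{t,y_t}$.

Let $\bar w$ bound $|w|$ on the support of $Q_t$. On the circle $|z|=2R$, the conditional variance of the average is at most

$$\frac{e^{4R\bar w|y_t|}}{n_H^2}\sum_{i\in H\setminus S}e^{4R|u_{it}|}=O_p(1/n).$$

The error therefore has $L^2$ norm $O_p(n^{-1/2})$ on that circle. Cauchy's formula gives the uniform bound on $|z|\le R$. It gives the same bound for derivatives of any fixed order. ∎

### A.3 Proof of Theorem 1

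Fix a half and a period, and drop the index $t$.

**Lemma 3 (Zeros are found).** *Under Assumptions 1–3, for every $R$,*

$$\max\{\operatorname{dist}(\zeta,\hat Z):\ g_y(\zeta)=0,\ |\zeta|\le R\}=O_p(n^{-1/2}).$$

*Proof.* We first show that $h$ is not small at the zeros of $g_y$. Put

$$\Psi(f,y)=\min_{|z|\le R}\big(|f(z)|+|g_y(z)|\big).$$

Fix $f\in\mathcal K$ and a unit vector $v$. We have $g_{\lambda v}(z)=g_v(\lambda z)$. Both $f$ and $g_v$ have countably many zeros, none at the origin. So $f$ and $g_{\lambda v}$ share a zero for only countably many $\lambda>0$. By polar coordinates, $\{y:\Psi(f,y)=0\}$ is null.

The vector $y$ is tight and has a bounded density given $h$. Lemma 2 therefore shows that $1/\Psi(h,y)=O_p(1)$.

The function $g_y$ has finitely many zeros in $|z|\le R$. Let $\nu(\zeta)$ denote the multiplicity of such a zero. By (D), the maxima over these zeros of $\nu(\zeta)$, of $1/|\zeta|$ and of $1/|g_y^{(\nu(\zeta))}(\zeta)|$ are $O_p(1)$.

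Fix one zero $\zeta$, write $\nu=\nu(\zeta)$, and put $\chi=(hg_y)^{(\nu-1)}$. Then

$$\chi(\zeta)=0,\qquad\chi'(\zeta)=h(\zeta)\,g_y^{(\nu)}(\zeta).$$

Given $\varepsilon>0$, there are constants $c_1,C_1>0$ such that the following hold for all these zeros with probability at least $1-\varepsilon$:

$$|\chi'(\zeta)|\ge c_1,\qquad \sup_{|z|\le R+2}|\chi''|\le C_1,\qquad \sup_{|z|\le R+2}|\hat m^{(\nu-1)}-\chi|\le C_1n^{-1/2}.$$

On the circle $|z-\zeta|=4C_1n^{-1/2}/c_1$ we then have $|\chi|\ge2C_1n^{-1/2}$ for large $n$. By Rouché's theorem, $\hat m^{(\nu-1)}$ has a zero inside this circle. That zero is not the origin when $n$ is large.

It remains to check that this zero belongs to $\hat Z$. By Cauchy's estimate, $|\hat m^{(\nu-1)}|\ge c_1/2$ at some point at distance one from $\zeta$. The same function is $O_p(1)$ on every disc. Jensen's formula, centered at that point, shows that it has $O_p(1)$ zeros in $|z|\le R+1$. Since $K_n\to\infty$, all of its nonzero zeros in that disc belong to $\hat Z$ with probability tending to one. ∎

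**Lemma 4 (Finitely many zeros locally determine an exponential sum).** *Let $\vartheta_0\in\Theta_N$. There are zeros $\zeta_1,\dots,\zeta_L$ of $G_{\vartheta_0}$ with multiplicities $\nu_l$, a rational box containing $\vartheta_0$, and a constant $C$, with the following property. If $|\zeta'-\zeta|\le1/C$, every minimizer $\hat\vartheta$ of (3) at $\zeta'$ satisfies $|\hat\vartheta-\vartheta_0|\le C|\zeta'-\zeta|$.*

*Proof.* Write $G=G_{\vartheta_0}$. Its derivative in a parameter direction $(\dot\gamma,\dot b)\in\mathbb R^{2N}$ is

$$\dot G(z)=\sum_k(\dot\gamma_k+\gamma_k\dot b_kz)e^{b_kz}.$$

Suppose that $\dot G$ vanishes at every zero of $G$, to at least the same order. We claim that the direction is zero.

The quotient $q=\dot G/G$ is entire, and it has exponential type by (F2). For $A$ large enough, $|G|\ge\frac12$ on $\operatorname{Re}z\le-A$, and $|G|\ge\frac12\gamma_Ne^{b_N\operatorname{Re}z}$ on $\operatorname{Re}z\ge A$. So $q(z)=O(1+|z|)$ on both half-planes. Applying (F3) to $q(z)/(z+2A)$ extends this bound to the strip between them.

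Hence $q$ is a polynomial of degree at most one. It tends to zero as $z\to-\infty$ along the real axis, so $q\equiv0$. The functions $e^{b_kz}$ and $ze^{b_kz}$ are linearly independent, which proves the claim.

The direction space is finite-dimensional, so finitely many zeros $\zeta_1,\dots,\zeta_L$ already force the direction to vanish. Define

$$\Phi(\vartheta,\zeta')=\big(G_\vartheta^{(r)}(\zeta_l')\big)_{l\le L,\ r<\nu_l}.$$

This map vanishes at $(\vartheta_0,\zeta)$, and its derivative in $\vartheta$ is injective there. On a small rational box around $\vartheta_0$ we therefore have $|\Phi(\vartheta,\zeta)|\ge c_2|\vartheta-\vartheta_0|$. On that box, $\Phi$ is also Lipschitz in $\zeta'$ near $\zeta$, with some constant $C_2$. Since $\hat\vartheta$ minimizes $|\Phi(\cdot,\zeta')|$,

$$c_2|\hat\vartheta-\vartheta_0|\le|\Phi(\hat\vartheta,\zeta')|+C_2|\zeta'-\zeta|\le|\Phi(\vartheta_0,\zeta')|+C_2|\zeta'-\zeta|\le2C_2|\zeta'-\zeta|.\qquad∎$$

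**Completion of the proof.** Each list has at most $K_n^2+K_n^{2K_n+1}$ entries, so Lemma 1(i) applies. We show that for each leader $j$, every list has an entry within $O_p(n^{-1/2})$ of $c_j|d_{jt}|$, where $c_j>0$ does not depend on $t$. Since $|d_{jt}|$ and $1/|d_{jt}|$ are $O_p(1)$, Lemma 1(ii) with $\kappa=2/5$ then finishes the proof.

*Under 4(b).* The function $\psi_j(\omega)=\int e^{\omega w}Q^j(dw)$ is entire and of exponential type. Since $Q^j$ is nondegenerate, (F1) shows that $\psi_j$ has a zero $\omega_j$, and $\omega_j\ne0$.

Now $g_y(z)=\prod_l\psi_l(zy_l)$ vanishes at $\omega_j/d_{jt}$, whose modulus is $O_p(1)$. By Lemma 3, Step 2 produces an entry within $O_p(n^{-1/2})$ of $|d_{jt}|/|\omega_j|$.

*Under 4(a).* The differences of support points of the link vector are integer vectors that span $\mathbb R^s$. So $\eta_je_j$ is a rational combination of differences of support points of $Q_t$.

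Fix $y$ with $y_j\ne0$. Let $v_0<\dots<v_N$ be the distinct values of $w'y$ on the support of $Q_t$, and put $b_k=v_k-v_0$. Then $\eta_jy_j=c'b$ for a rational vector $c$, and in particular $N\ge1$. Moreover, $g_y(z)$ is a positive multiple of $e^{v_0z}G_{\vartheta_0}(z)$, where $\vartheta_0=(\gamma,b)$ for suitable positive $\gamma$. The two functions have the same zeros.

Lemma 4 and the vector $c$ now supply a specification, a finite set of zeros and a constant, all depending on $y$. Let $Y_k$ be the set of $y$ for which they can be chosen so that the index of the specification, $L$, the moduli of the zeros and the constant are all at most $k$. These sets increase to $\{y_j\neq0\}$.

On the event $y\in Y_k$, Lemma 3 with $R=k$ and Lemma 4 show that Step 3 produces an entry within $O_p(n^{-1/2})$ of $|\eta_jd_{jt}|$. By (D), this event has probability arbitrarily close to one when $k$ is large. ∎

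### A.4 Proof of Theorem 2

By Theorem 1 we may take $j\in S$ as given. Here $\psi_j(\omega)=1-p_j+p_je^{\eta_j\omega}$. Its zeros are simple, and the unique one of smallest modulus in the closed upper half-plane is

$$\omega^*=\frac1{\eta_j}\Big(\log\frac{1-p_j}{p_j}+\pi\mathrm i\Big).$$

The formulas for $(\hat\eta_j,\hat p_j)$ are smooth at $\omega^*$ and return $(\eta_j,p_j)$ there. It suffices to show that $\hat\omega_j-\omega^*=O_p(n^{-1/2})$.

By Proposition 1, uniformly on discs,

$$\hat m_t(\omega/d_{jt})=\psi_j(\omega)k_t(\omega)+O_p(n^{-1/2}),\qquad k_t(\omega)=h_t(\omega/d_{jt})\prod_{l\ne j}\psi_l(\omega d_{lt}/d_{jt}).\tag{7}$$

Let $R=|\omega^*|+1$. On $\mathcal K^2\times C$, with $C$ a compact subset of $\{y_j\ne0\}$, define

$$\Psi((f_1,f_2),y)=\min_{|\omega|\le R}\Big(|f_1(\omega)|+\Big|f_2(\omega/y_j)\prod_{l\ne j}\psi_l(\omega y_l/y_j)\Big|\Big).$$

When the other coordinates of $y$ are fixed, $\Psi$ vanishes for only countably many $y_j$. So Lemma 2 applies, and we use it twice.

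- With $f_1(\omega)=1-\omega/\omega^*$, $f_2=h_t$ and $y=y_t$, it gives $1/|k_t(\omega^*)|=O_p(1)$ for $t=1,2$.
- With $f_1=k_1$, $f_2=h_2$ and $y=y_2$, it gives $1/\min_{|\omega|\le R}(|k_1|+|k_2|)=O_p(1)$. Here $k_1$ lies in a class $\mathcal K$ with high probability, and $y_2$ has a bounded density given $(k_1,h_2)$.

By the first bound and Rouché's theorem, both $\Omega_{j1}$ and $\Omega_{j2}$ contain a point within $O_p(n^{-1/2})$ of $\omega^*$. Hence $\hat\omega_j$ exists with probability tending to one, and $|\hat\omega_j|\le|\omega^*|+o_p(1)$.

By (7) and the definition of $\hat\omega_j$,

$$\psi_j(\hat\omega_j)k_1(\hat\omega_j)=O_p(n^{-1/2}),\qquad \psi_j(\hat\omega_j)k_2(\hat\omega_j)=O_p(n^{-1/3}).$$

The second bound now gives $\psi_j(\hat\omega_j)\to_p0$, so $\hat\omega_j\to_p\omega^*$. It follows that $1/|k_1(\hat\omega_j)|=O_p(1)$, and hence $\psi_j(\hat\omega_j)=O_p(n^{-1/2})$. The zero $\omega^*$ is simple, which gives the rate. ∎

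### A.5 Proof of Theorem 3

Put $\Lambda=(\log n)^{1/3}$ and $\Gamma=e^{\sqrt{\log n}}$. By (ii), $s\le\Lambda$. The lists have at most $\Lambda^2$ entries, so Lemma 1(i) applies.

Call a factor *mild* if it is at most $\exp(C\Lambda\log\log n)$ for a constant $C$. Mild factors are $\Gamma^{o(1)}$. Fix a half and a period. For a link vector $a$, put $b_a=\sum_ja_j\eta_jy_j$, and let $q_a$ be the share of the half made up of followers with that link vector.

**Step 1: four events whose probability tends to one.**

(E1) *$\max_j|y_j|\le K_n$, and hence $|b_a|\le K_n$ for all link vectors present.* The rows of $(I-B)^{-1}$ have absolute sum at most $1/(1-\rho)$. By convexity, $\mathbb Ee^{|y_j|}$ is uniformly bounded. The failure probability is therefore $O(\Lambda/\log n)$.

(E2) *The numbers $b_a$, for $a=0$ and the link vectors present, are at least $(\log n)^{-2}$ apart.* Each difference is $v'y=\tilde v'u_S$, where $v=(I-B')\tilde v$ and $\|v\|_1\ge\underline\eta$. So some coordinate of $\tilde v$ is at least $\underline\eta/(2s)$ in absolute value. The difference therefore has a density bounded by $2s\bar f/\underline\eta$. The failure probability is $O(\Lambda^3/(\log n)^2)$.

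(E3) *$q_{e_j}\ge cn^{\alpha-1}/4$ for all leaders.* This follows from Chebyshev's inequality for the random split and a union bound.

(E4) *$\max_{k\le2\Lambda}|\hat\mu_k-\sum_aq_ab_a^k|$ is at most a mild factor times $n^{-1/2}$.* The generating function of the $A_k$ is

$$\sum_kA_k(x)\frac{z^k}{k!}=\frac{e^{zx}}{\int e^{zu}F_t(du)}.$$

Cauchy's estimate on a small fixed circle gives $|A_k(x)|\le2\,k!\,C^ke^{|x|}$. The generating function also gives

$$A_k(b+u)-b^k=\sum_{l=1}^k\binom klb^{k-l}A_l(u),$$

and each $A_l(u_{it})$ with $l\ge1$ has mean zero. Apply Chebyshev's inequality to the at most $2\Lambda^2$ sums of $A_l(u_{it})$ over followers with a given link vector, and use (E1). The leaders contribute at most a mild factor times $1/n$.

We work on these four events from now on.

**Step 2: heavy and light link vectors.** Among the intervals $(n^{-1/2}\Gamma^r,n^{-1/2}\Gamma^{r+1}]$, $r=0,\dots,\lfloor\Lambda\rfloor$, one contains no $q_a$. Let $\epsilon=n^{-1/2+o(1)}$ be its left endpoint.

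Call $a$ heavy if $q_a>\epsilon\Gamma$. All other link vectors have $q_a\le\epsilon$. By (E3), each $e_j$ is heavy.

Let $N$ be the number of heavy vectors. The measure $\sum_{a\text{ heavy}}q_a\delta_{b_a}$ is feasible in (5). By (E4), its moments up to order $2N$ differ from those of the fitted measure by at most a mild factor times $\epsilon$. Denote the fitted points by $\hat b_1,\dots,\hat b_N$.

**Step 3: locating the atoms.** Integrate $\prod_l(x-\hat b_l)^2$, whose coefficients are mild, against both measures. The integral under the fitted measure is zero. So for each heavy $a$ and large $n$,

$$\prod_l(b_a-\hat b_l)^2\le\Gamma^{-1/2}.$$

Some fitted point is therefore within $\Gamma^{-1/(4\Lambda)}=o((\log n)^{-2})$ of $b_a$. By (E2), this pairs the $N$ heavy vectors with the $N$ fitted points. Write $\hat b_a$ for the point paired with $a$.

Next integrate

$$(x-\hat b_{e_j})\prod_{a\text{ heavy},\ a\ne e_j}(x-b_a)(x-\hat b_a)$$

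against both measures. The integral under the fitted measure is again zero. Under the heavy measure only the atom $b_{e_j}$ contributes. By (E2), $q_{e_j}|b_{e_j}-\hat b_{e_j}|$ is at most a mild factor times $\epsilon$.

Since $b_{e_j}=\eta_jd_{jt}$ and $|b_{e_j}|\ge(\log n)^{-2}$, the relative error of $\hat b_{e_j}$ is at most $n^{1/2-\alpha+o(1)}$, simultaneously for all leaders. Apply Lemma 1(ii) with any $\kappa$ strictly between $1/(T-1)$ and $\alpha-\frac12$. ∎

### A.6 Proof of Theorem 4

Reveal the positions of the first $s-1$ leaders and their outcomes $Y_0\in\mathbb R^{T\times(s-1)}$. Among the other $n'=n-s+1$ individuals, the last leader has a uniform position $J$ and an outcome $v\sim N(0,I_T)$.

Put $Y=(Y_0,v)$ and $\theta=Y\beta$. Given $(Y,\beta)$, the followers' outcomes are i.i.d. with density

$$f_\theta(x)=(1-p_n)f^0(x)+p_nf^0(x-\theta),$$

where $f^0$ is a normal location mixture determined by $Y_0$. It suffices to bound the success probability of any guess $\hat J$ based on $Y_0$ and the $n'$ outcomes $x_1,\dots,x_{n'}$. Let $\varphi$ denote the standard normal density in any dimension. Put

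$$k=T-s,\qquad \delta=\min\{1,n^{1/2-\alpha}\}.$$

**Step 1: blurring $\theta$.** Let $\tilde\theta=\theta+\delta Z$, with $Z$ independent and uniform on the unit ball of $\mathbb R^T$. Let $\tilde{\mathbb P}$ be the law under which the followers are drawn from $f_{\tilde\theta}$ instead of $f_\theta$, with everything else unchanged.

Suppose $\|Y\|\le C$. Then $f^0(x)\ge\varphi(x)e^{-C'(1+|x|)}$, and the gradients of its bounded translates are at most $\varphi(x)e^{C'(1+|x|)}$. Since $p_n\le\frac12$,

$$\int\frac{(f_\theta-f_{\tilde\theta})^2}{\min(f_\theta,f_{\tilde\theta})}\le C''p_n^2\delta^2\le\frac{C''}n.$$

So the conditional likelihood ratio of the sample has second moment at most $e^{C''}$, in both directions. By the Cauchy–Schwarz inequality, every event $E\subset\{\|Y\|\le C\}$ satisfies

$$\mathbb P(E)^2\le e^{C''}\tilde{\mathbb P}(E),\qquad\tilde{\mathbb P}(E)^2\le e^{C''}\mathbb P(E).\tag{8}$$

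Under $\tilde{\mathbb P}$, the joint density of $(Y_0,\tilde\theta,J,x)$ is

$$\varphi(Y_0)\prod_{i=1}^{n'}f_{\tilde\theta}(x_i)\cdot\frac{\ell(x_J)}{n'},\qquad \ell(v)=\frac{\varphi(v)}{f_{\tilde\theta}(v)}\cdot\frac{\mathbb P_\beta(|Y\beta-\tilde\theta|\le\delta)}{V_T\,\delta^T}.\tag{9}$$

Here $V_T$ is the volume of the unit ball and $\mathbb P_\beta$ integrates over $\beta$ only.

**Step 2: part (i).** Let $E_C$ be the event that all singular values of $Y$ lie in $[1/C,C]$. On $E_C$, the vector $\tilde\theta$ is bounded. The set of $\beta$ with $|Y\beta-\tilde\theta|\le\delta$ has diameter at most $2C\delta$, so $\ell(v)=O(\delta^{-k})$.

Sum (9) over $J$ on the event $\hat J=J$, which leaves one term for each $x$. Then integrate over $x$, over $Y_0$, and over the bounded range of $\tilde\theta$. This gives

$$\tilde{\mathbb P}(\hat J=J,\ E_C)=O\big(1/(n\delta^k)\big).$$

The right side tends to zero when $k(\alpha-\frac12)<1$. By (8), $\limsup\mathbb P(\hat J=J)\le\mathbb P(E_C^c)$. Let $C\to\infty$.

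**Step 3: part (ii).** Now $n\delta^k=1$ and $\delta\to0$. Fix a compact set $\mathcal U$ of pairs $(Y_0,\tilde\theta)$ that has positive measure and on which the $T\times s$ matrix $(Y_0,\tilde\theta)$ has full column rank. Let $\mathcal B$ be the concentric half-size cube in the support of $\beta$. For $(Y_0,\tilde\theta)\in\mathcal U$, define

$$A=\Big\{\frac{\tilde\theta-Y_0\beta_{-s}}{\beta_s}+e:\ \beta\in\mathcal B,\ \ e\perp\operatorname{span}(Y_0,\tilde\theta),\ \ |e|\le\delta\Big\}.$$

The first term sweeps out a bounded piece of the $s$-dimensional span, whose volume is bounded above and below uniformly on $\mathcal U$. So $A$ is bounded and has volume of exact order $\delta^k=1/n$. Its probability under $f_{\tilde\theta}$ has the same order.

Take $v\in A$, and let $\beta$ be the point of $\mathcal B$ that represents it. Then $|Y\beta-\tilde\theta|=\beta_s|e|\le\delta/2$. Every $\beta'$ within a small fixed multiple of $\delta$ from $\beta$ lies in the support and satisfies $|Y\beta'-\tilde\theta|\le\delta$. Hence $\ell(v)\ge c_3\delta^{-k}=c_3n$ on $A$, for a constant $c_3>0$.

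If at least two of the $x_i$ lie in $A$, one of them has an index different from $\hat J$. By (9),

$$\tilde{\mathbb P}\big(\hat J\ne J,\ (Y_0,\tilde\theta)\in\mathcal U,\ v\in A\big)\ge c_3\int_{\mathcal U}\varphi(Y_0)\,\Pr\Big\{\operatorname{Bin}\Big(n',\int_Af_{\tilde\theta}\Big)\ge2\Big\}\,dY_0\,d\tilde\theta.$$

The right side is bounded away from zero. On the event on the left, $\|Y\|$ is bounded, so (8) shows that $\mathbb P(\hat J\ne J)$ is bounded away from zero as well. ∎

### A.7 Proof of Proposition 2

Let $Y$ be the $T\times s$ matrix of leaders' outcomes, so that $d_i=Yw_i+u_i$ for followers. With $\sigma^2$ the variance of the followers' shocks,

$$\frac1{|H|}\sum_{i\in H}d_id_i'=Y\,\mathbb E[w_iw_i']\,Y'+\sigma^2I+O_p(n^{-1/2}).$$

The matrix $Y$ is tight and has a bounded density, so its smallest singular value is bounded away from zero in probability. By the Davis–Kahan theorem, each column of $Y$ is within $O_p(n^{-1/2})$ of the span of the $s$ leading eigenvectors. Since $s\le T-3$, every leader is selected with probability tending to one.

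As in Lemma 1, the expected number of selected followers is at most $n\bar f^T(2K_n)^{T-3}(2n^{-2/5})^3$, which tends to zero. ∎

### A.8 Proof of Proposition 3

Given the leaders' outcomes, the followers' outcomes are i.i.d. with density $f_\mu=\mu*\varphi$, for a probability measure $\mu$ on $[-1,1]^T$. Let $m_k(\mu)$ be its moments, indexed by multi-indices $k$. Expanding $f_\mu/\varphi$ in Hermite polynomials gives

$$\|f_\mu-f_{\mu'}\|_1^2\le\int\frac{(f_\mu-f_{\mu'})^2}{\varphi}=\sum_k\frac{(m_k(\mu)-m_k(\mu'))^2}{k!}.$$

Suppose the moments of total degree at most $D=\lceil\log n\rceil$ agree within $n^{-3}$. Then the right side is at most

$$e^Tn^{-6}+4\sum_{r>D}\frac{T^r}{r!}=O(n^{-6}).$$

There is therefore a finite set $\mathcal N$ of such measures, with $\log|\mathcal N|=O((\log n)^{T+1})$, that approximates every $f_\mu$ within $O(n^{-3})$ in $L^1$. Replacing $\mu$ by its approximation changes any probability by $o(1)$.

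The uniform density on $[-1,1]^T$ is at most $Cf_{\mu'}$ for every $\mu'\in\mathcal N$, where $C$ depends only on $T$. Hence

$$\mathbb P(\tilde S=S)\le o(1)+\binom ns^{-1}C^s\sum_{\mu'\in\mathcal N}\sum_S\int1\{\tilde S(x)=S\}\prod_{i=1}^nf_{\mu'}(x_i)\,dx\le o(1)+\frac{|\mathcal N|\,C^s}{\binom ns}.$$

Since $\binom ns\ge n^{s/2}$ and $s/(\log n)^T\to\infty$, the last term tends to zero. ∎
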